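\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\def\la{\lambda}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\HH{\mathbb{H}}
\def\bE{\mathbb{E}}
\def\cX{\mathcal{X}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\ent{\mathrm{h}}
\def\cmax{\overline{c}}
\def\cmin{\underline{c}}
\def\tM{\widetilde{M}}
\def\tE{\widetilde{E}}
\def\bra{\langle}
\def\ket{\rangle}
\numberwithin{equation}{section}

\title[Local universality of $\beta$-ensembles]{Local universality of
$\beta$-ensembles on Riemannian manifolds for $\beta\le 2$, and a
counterexample for large $\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

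\begin{document}

\begin{abstract}
We study $N$ random points on a closed Riemannian manifold with density
proportional to $|\det(\phi_i(x_j))|^\beta$, where the $\phi_i$ are
orthonormal functions, such as the first $N$ Laplace eigenfunctions.
Under uniform bounds on the projection kernels and on the volumes of
balls, we prove for $0<\beta\le2$ that these ensembles converge locally,
around a random base point, whenever the kernels converge locally to a
projection kernel. The limit space need not be homogeneous or amenable.
This gives universal point processes on $\R^m$ in the high-energy limit
and on $\HH^m$ in the large-volume limit. For large $\beta$ the general
statement is false: we construct surfaces which have the same limiting
spectral kernel as their double covers, but different local statistics.
\end{abstract}
\maketitle

\section{Introduction}

Let $(M,g)$ be a closed connected Riemannian manifold of dimension $m$,
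and write $dx$ for its volume measure. Let $\phi_1,\dots,\phi_N$ be
bounded functions which are orthonormal in $L^2(M)$. The projection onto
their span has the kernel
\[
 K(x,y)=\sum_{i=1}^N\phi_i(x)\overline{\phi_i(y)} .
\]
For a finite configuration $X$ we put $K[X]=(K(x,y))_{x,y\in X}$. For
$\beta>0$, the \emph{$\beta$-ensemble} of $K$ is the random configuration
$X=\{x_1,\dots,x_N\}$ whose density is proportional to
\begin{equation}\label{eq:ensemble}
 |\det(\phi_i(x_j))_{i,j=1}^N|^{\beta}=(\det K[X])^{\beta/2}.
\end{equation}
For $\beta=2$ it is the determinantal point process (DPP) with kernel
$K$. Our main example is $K=E_\la$, the spectral projection of
$-\Delta_g$ for the interval $[0,\la^2]$. We denote its $\beta$-ensemble
by $\cX_{\la,\beta}$.

\begin{ex}
On the circle, $\cX_{\la,\beta}$ is the circular $\beta$-ensemble. Its
scaling limit is the process $\mathrm{Sine}_\beta$
\cite{KiS09,VV09,Na14}. Here the determinant is a product over pairs of
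points. In higher dimensions there is no such factorization in general,
and we have no formula for the correlation functions unless $\beta=2$.
\end{ex}

Katori and Shirai \cite{KS22} proved that $\cX_{\la,2}$, magnified by
$\la$ around a point of $M$, converges as $\la\to\infty$ to the DPP on
$\R^m$ with kernel
\[
 K^{(m)}(u,u')=\frac1{(2\pi)^m}\int_{|\xi|<1}
 e^{\sqrt{-1}\,(u-u',\xi)}\,d\xi .
\]
This follows from the convergence of the kernels, because a DPP inside a
set depends only on the kernel on that set. For $\beta\ne2$ the law of
the points in a small ball involves the whole manifold. We ask whether
this dependence disappears in the limit.

We use the following version of Benjamini--Schramm convergence
\cite{BS01,ABB17}. Let $(M_n,g_n)$ be closed connected $m$-manifolds with
kernels $K_n$ as above. Suppose that there are a constant $A\ge1$ and a
finite function $V$ such that
\begin{equation}\label{eq:bounds}
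 K_n(x,x)\le A,\qquad \vol B(x,r)\le V(r)
\end{equation}
for all $n$, $x\in M_n$ and $r>0$. Let $(\tM,o)$ be a complete connected
pointed Riemannian $m$-manifold with a positive semidefinite kernel
$\widetilde K$ satisfying
$\int|\widetilde K(x,y)|^2dy=\widetilde K(x,x)$. The triple
$(\tM,o,\widetilde K)$ may be random. We say that $(M_n,K_n)$
\emph{converges locally} to it if there are random smooth embeddings
$\psi_n:B(o,R_n)\to M_n$ such that $\psi_n(o)$ is uniformly distributed
on $M_n$ and, almost surely, $R_n\to\infty$, $\psi_n^*g_n$ tends locally
uniformly to the metric of $\tM$, and
\begin{equation}\label{eq:minors}
 \det K_n[\psi_n(X)]\longrightarrow\det\widetilde K[X]
 \quad\text{for every finite }X\subset\tM .
\end{equation}
Condition \eqref{eq:minors} is the convergence of the correlation
functions at $\beta=2$. We write $\|P-Q\|_U$ for the total variation
distance between the restrictions to $U$ of two laws of point processes.

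Our main result says that local convergence at $\beta=2$ implies local
convergence at every smaller $\beta>0$.

\begin{thm}\label{thm:main}
Let $0<\beta\le2$. Assume \eqref{eq:bounds}, and that $(M_n,K_n)$
converges locally to $(\tM,o,\widetilde K)$. Let $\xi_n$ be the law,
given $\psi_n$, of the pull-back by $\psi_n$ of the $\beta$-ensemble of
$K_n$. Then there is a point process on $\tM$, with law
$\Xi_\beta=\Xi_\beta(\tM,\widetilde K)$, such that
\[
 \bE\,\|\xi_n-\Xi_\beta\|_{B(o,r)}\longrightarrow0
 \quad\text{for every }r>0 .
\]
The law $\Xi_\beta$ does not depend on the approximating sequence, and it
is invariant under the isometries which preserve all the determinants
$\det\widetilde K[X]$. If $\vol M_n\to\infty$, the joint law of the
pull-backs of one sample by $k$ independent copies of $\psi_n$ converges,
in the same sense, to the product of the $k$ limits.
\end{thm}

Here are the two principal cases. In the first, we identify $T_p^*M$ with
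$\R^m$ by an orthonormal frame, and let $\Xi_{\la,\beta,p}$ be the
pull-back of $\cX_{\la,\beta}$ by $u\mapsto\exp_p(u/\la)$.

\begin{thm}\label{thm:cases}
Let $0<\beta\le2$.

{\rm(i)} There is a point process $\Xi^{(m)}_\beta$ on $\R^m$, invariant
under Euclidean motions and of intensity $K^{(m)}(0,0)$, with the
following property. For every closed connected $m$-manifold $(M,g)$,
every $k\ge1$ and every $r>0$, the law of
$(\Xi_{\la,\beta,p_1},\dots,\Xi_{\la,\beta,p_k})$ restricted to $B(0,r)$
converges in total variation, as $\la\to\infty$, to that of $k$
independent copies of $\Xi^{(m)}_\beta$. The convergence holds in measure
with respect to $(p_1,\dots,p_k)\in M^k$. If $M$ is homogeneous and
$k=1$, it holds at every point.

{\rm(ii)} For $m\ge2$ and fixed $\la>(m-1)/2$ there is an
isometry-invariant point process on $\HH^m$ with the following property.
Let $M_n$ be closed hyperbolic $m$-manifolds whose injectivity radii are
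bounded below, and suppose that the injectivity radius at a uniform
random point tends to infinity in probability. Then $\cX_{\la,\beta}$ on
$M_n$ converges to this process in the sense of Theorem~\ref{thm:main}.
\end{thm}

The process $\Xi^{(m)}_2$ is the DPP of \cite{KS22}, and
$\Xi^{(1)}_\beta$ is $\mathrm{Sine}_\beta$ up to scaling. Part (i) also
addresses the last question of \cite{KS22}, on the field of local
processes indexed by $p\in M$: at typical base points its values become
independent.

Some restriction on $\beta$ is necessary in Theorem~\ref{thm:main}, even
for spectral projections of the Laplacian.

\begin{thm}\label{thm:failure}
There are $\la>0$, $\beta_0<\infty$, closed surfaces $M_n$ and Riemannian
double covers $M_n'\to M_n$ with the following properties. The sequences
$(M_n,E_\la)$ and $(M_n',E_\la)$ satisfy \eqref{eq:bounds} and converge
locally to the same limit, on a fixed periodic surface $\tM$. There is an
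event, depending only on the points in a bounded subset of $\tM$, such
that for every $\beta\ge\beta_0$ its probability under the pull-back of
$\cX_{\la,\beta}$, averaged over $\psi_n$, is at most $0.486$ for $M_n$
and at least $0.49$ for $M_n'$ when $n$ is large.
\end{thm}

Local universality for general $\beta$ is known for log-gases on the line
\cite{BEY14}. Berman \cite{Be14} determined the macroscopic behaviour of
the ensembles \eqref{eq:ensemble} built from holomorphic sections.
Lebl\'e and Serfaty \cite{LS17} described the averaged local statistics
of log and Riesz gases by a variational principle. Boursier and Lebl\'e
\cite{BL26} recently proved that, for the planar Coulomb gas with
$0<\beta\le2$, its minimizer is unique. This is the closest result that
we know. It concerns a pair interaction in the plane. The variational
principle behind it is obtained by cutting space into boxes with
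negligible boundary, which is impossible in $\HH^m$. For $\beta=2$, local
limits of discrete DPPs without amenability are studied in
\cite{LT16,Me20}.

Our proof shows that the ensemble can be sampled, up to a small error, by
a birth-and-death process of bounded range which is run for a bounded
time. We replace $\det K[X]$ by $\det(K[X]+\delta)$ and let the number of
points vary. This costs little entropy per unit volume, and it makes the
birth rate almost local. For $\beta\le2$ the new measure satisfies a
logarithmic Sobolev inequality with constant one, so that the errors do
not accumulate.

That inequality, proved in Section~\ref{sec:entropy}, is a continuum form
of known results on discrete measures. The log-concavity of
$(\det K[X])^{\alpha}$ for $\alpha\le1$ is due to Anari, Liu, Oveis
Gharan and Vinzant \cite{ALOV24}, and the resulting entropy inequality to
Cryan, Guo and Mousa \cite{CGM21}. We derive it from the Bochner identity
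of \cite{BCDP06,KKO13} and the methods of entropic independence and
localization \cite{AJKPV21,CE22}; see also \cite{CCCYZ25}. The comparison
of bipartite and non-bipartite graphs behind Theorem~\ref{thm:failure} is
familiar from the hard-core model \cite{MWW09}.

\section{Repulsive point processes}\label{sec:entropy}

\subsection{Definition}

Fix a closed manifold $M$. On the space of finite configurations define a
measure $\Lambda$ by
\[
 \int F\,d\Lambda=\sum_{j\ge0}\frac1{j!}\int_{M^j}
 F(\{x_1,\dots,x_j\})\,dx_1\cdots dx_j .
\]
We write $|X|$ for the number of points, $X\pm x$ for the configuration
with a point added or removed, $X(f)=\sum_{x\in X}f(x)$, and
$D_xF(X)=F(X+x)-F(X)$.

A \emph{weight} is a positive measurable function $w$ with
$|\log w(X)|\le C(1+|X|)$ for some $C$. Since $C^{|X|}$ is
$\Lambda$-integrable for every $C$, this bound justifies the
differentiations under the integral sign made below. Let $P_w$ be the
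probability measure proportional to $w\Lambda$, and put
$c_w(x,X)=w(X+x)/w(X)$. The definition of $\Lambda$ gives
\begin{equation}\label{eq:GNZ}
 \bE_w\sum_{x\in X}u(x,X-x)=\bE_w\int u(x,X)\,c_w(x,X)\,dx .
\end{equation}
We call $w$ \emph{repulsive} if $c_w$ is bounded and, for every $X$, the
kernel
\begin{equation}\label{eq:repulsive}
 (x,y)\longmapsto w(X+x)w(X+y)-w(X)w(X+x+y)
\end{equation}
is positive semidefinite. This property is preserved when $w(X)$ is
replaced by $w(Y+X)e^{X(f)}$, with $Y$ fixed and $f$ bounded.

We denote relative entropy by $H(Q|P)$, and put
$\ent(a|b)=a\log(a/b)-a+b\ge0$. We shall use the standard inequality
\begin{equation}\label{eq:variational}
 \bE_QF\le H(Q|P)+\log\bE_Pe^F .
\end{equation}

\subsection{A logarithmic Sobolev inequality}

\begin{lem}\label{lem:laplace}
Let $w$ be repulsive and let $\rho$ be the one-point function of $P_w$.
For every bounded real function $f$,
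\[
 \log\bE_we^{X(f)}\le\int(e^f-1)\rho\,dx .
\]
\end{lem}

\begin{proof}
It suffices to treat $w$ multiplied by the indicator of $\{|X|\le j\}$,
and to let $j\to\infty$. The truncation preserves \eqref{eq:GNZ} and the
positivity of \eqref{eq:repulsive}. Abbreviate $c_x=w(X+x)/w(X)$ and
$c_{xy}=w(X+x+y)/w(X)$. The operator
\[
 \cL F(X)=\sum_{x\in X}D_xF(X-x)-\int c_x\,D_xF(X)\,dx
\]
is bounded and self-adjoint on $L^2(P_w)$, and
$\bE_w[F\cL F]=\bE_w\int c_x(D_xF)^2dx$. Its kernel consists of the
constants. Expanding the square and applying \eqref{eq:GNZ}, we get
\begin{align*}
 \bE_w(\cL F)^2={}&\bE_w\int c_x(D_xF)^2dx
 +\bE_w\iint c_{xy}(D_xD_yF)^2dx\,dy\\
 &+\bE_w\iint(c_xc_y-c_{xy})\,D_xF\,D_yF\,dx\,dy .
\end{align*}
The last two terms are nonnegative. Hence $\cL^2\ge\cL$, and $\cL$ has no
spectrum in $(0,1)$. Taking $F(X)=X(u)$ gives
$\Var_wX(u)\le\bE_wX(u^2)$ for bounded $u$.

Put $z_s=1+s(e^f-1)$ for $0\le s\le1$. The second derivative of
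$s\mapsto\log\bE_w\prod_{x\in X}z_s(x)$ equals $\Var X(u)-\bE X(u^2)$,
where $u=(e^f-1)/z_s$ and the weight is $w(X)\prod_{x\in X}z_s(x)$. The
previous paragraph applies to this weight, so the function is concave.
Its value at $s=1$ is therefore at most its derivative at $s=0$.
\end{proof}

For a Poisson process the next inequality is due to Wu \cite{Wu00}.

\begin{lem}\label{lem:LSI}
If $w$ is repulsive and $q$ is any weight, then
\[
 H(P_q|P_w)\le\bE_q\int\ent\bigl(c_q(x,X)\,|\,c_w(x,X)\bigr)\,dx .
\]
\end{lem}

\begin{proof}
Normalize $q$ and $w$ to have integral one. Split $X=Y+Z$ by putting each
point into $Y$ independently with probability $t\in[0,1]$. Under $P_q$,
the density of $Y$ is $t^{|Y|}q_t(Y)$, where
\[
 q_t(Y)=\int q(Y+Z)(1-t)^{|Z|}\,\Lambda(dZ).
\]
The $q_t$ are weights, uniformly in $t$, and
$\partial_tq_t(Y)=-\int q_t(Y+x)\,dx$. Define $w_t$ in the same way, and
let $\varphi(t)=\int t^{|Y|}q_t\log(q_t/w_t)\,d\Lambda$ be the relative
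entropy of the two laws of $Y$. Differentiation gives
\[
 \varphi'(t)=\int t^{|Y|}q_t(Y)\int
 \ent\bigl(c_{q_t}(x,Y)\,|\,c_{w_t}(x,Y)\bigr)\,dx\,\Lambda(dY).
\]
This is continuous on $[0,1]$, and $\varphi'(1)$ is the right-hand side
of the lemma.

Let $t<1$. Given $Y$, the one-point function of $Z$ is
$(1-t)c_{q_t}(\cdot,Y)$ under $P_q$ and $(1-t)c_{w_t}(\cdot,Y)$ under
$P_w$. In the second case the law of $Z$ has the repulsive weight
$w(Y+Z)(1-t)^{|Z|}$. Apply \eqref{eq:variational} to $F(Z)=Z(f)$ with
$f=\log(c_{q_t}/c_{w_t})(\cdot,Y)$, and use Lemma~\ref{lem:laplace}. We
find that the relative entropy of the two conditional laws is at least
$(1-t)\int\ent(c_{q_t}|c_{w_t})\,dx$. By the chain rule for entropy,
\[
 \varphi(1)-\varphi(t)\ge(1-t)\varphi'(t).
\]
Thus $(\varphi(1)-\varphi(t))/(1-t)$ is nondecreasing. Since
$\varphi(0)=0$, we obtain $\varphi(1)\le\varphi'(1)$.
\end{proof}

\section{Proof of the main theorem}

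In this section $\alpha=\beta/2\in(0,1]$. We first consider a single pair
$(M,K)$ satisfying \eqref{eq:bounds}. Put $v=\vol M$, so that $N\le Av$,
and let $\mu$ be the law of the $\beta$-ensemble.

\subsection{Regularization of the determinant}

For $0<\delta\le1$ set
\[
 z=\delta^{-\alpha/2},\qquad
 w(X)=z^{|X|}\det(K[X]+\delta)^\alpha,\qquad \mu_\delta=P_w .
\]
The Schur complement
\[
 C_X(x,y)=K(x,y)-K(x,X)(K[X]+\delta)^{-1}K(X,y)
\]
is a positive semidefinite kernel with $C_X(x,x)\le A$. We have
\begin{equation}\label{eq:rate}
 c(x,X):=c_w(x,X)=z\bigl(\delta+C_X(x,x)\bigr)^\alpha ,
\end{equation}
which lies between $\cmin=z\delta^\alpha$ and $\cmax=z(A+\delta)^\alpha$.

\begin{lem}\label{lem:regular}
The weight $w$ is repulsive. Moreover,
\[
 H(\mu|\mu_\delta)\le2A^2\delta^{\alpha/2}v,\qquad
 \log\bE_{\mu_\delta}e^{|X|}\le5A^2v .
\]
\end{lem}

\begin{proof}
Let $\gamma(x,y)=C_X(x,y)\,[(\delta+C_X(x,x))(\delta+C_X(y,y))]^{-1/2}$.
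The kernel \eqref{eq:repulsive} equals
\[
 w(X+x)w(X+y)\bigl[1-(1-|\gamma(x,y)|^2)^\alpha\bigr].
\]
Since $\alpha\le1$, the Taylor coefficients of $1-(1-s)^\alpha$ are
nonnegative. Each $|\gamma|^{2j}$ is positive semidefinite by the Schur
product theorem. Hence $w$ is repulsive.

Put $k_y=K(\cdot,y)$. If $\det K[X]>0$, the ratio $\det K[X+y]/\det K[X]$
is the squared distance from $k_y$ to the span of the $k_x$, $x\in X$. It
is at most $A$, and
\begin{equation}\label{eq:complete}
 \int\det K[X+y]\,dy=(N-|X|)\det K[X].
\end{equation}
Let $I_j=\int_{|X|=j}(\det K[X])^\alpha d\Lambda$, which vanishes for
$j>N$. As $s^\alpha\ge s/A$ on $[0,A]$, we get
$(j+1)I_{j+1}\ge(N-j)I_j/A$, and so $I_{N-j}\le\binom NjA^jI_N$.

Next we use the expansion
\begin{equation}\label{eq:expansion}
 \det(K[X]+\delta)=\sum_{Y\subset X}\delta^{|X|-|Y|}\det K[Y]
\end{equation}
and the subadditivity of $s\mapsto s^\alpha$. For every $\zeta>0$, the
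function $Z(\zeta)=\int\zeta^{|X|}\det(K[X]+\delta)^\alpha d\Lambda$
satisfies
\[
 \zeta^NI_N\le Z(\zeta)\le e^{\zeta\delta^\alpha v}\sum_{j=0}^N\zeta^jI_j
 \le\zeta^NI_N\exp\bigl(\zeta\delta^\alpha v+AN/\zeta\bigr).
\]
Both estimates follow, because $d\mu/d\mu_\delta\le Z(z)/(z^NI_N)$ and
$\bE_{\mu_\delta}e^{|X|}=Z(ez)/Z(z)$.
\end{proof}

It is important that the constants in the next lemma do not depend on
$\delta$.

\begin{lem}\label{lem:transport}
Suppose that $H(Q|\mu_\delta)\le\eta v$ with $0<\eta\le1/4$. If
$|D_xF|\le1$ everywhere, then
\begin{equation}\label{eq:lipschitz}
 |\bE_QF-\bE_{\mu_\delta}F|\le8A^2\sqrt\eta\,v .
\end{equation}
Consequently, for all $k\ge1$ and $r>0$,
\begin{equation}\label{eq:TV}
 \frac1{v^k}\int_{M^k}\|Q-\mu_\delta\|_{\bigcup_iB(p_i,r)}\,
 dp_1\cdots dp_k\le8A^2kV(r)\sqrt\eta .
\end{equation}
\end{lem}

\begin{proof}
Let $q=we^{tF}$ with $0<t\le1/2$, and $H=H(P_q|\mu_\delta)$. Writing
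$s=tD_xF$, we have $\ent(c_q|c)=c_q(s-1+e^{-s})\le t^2c_q$. By
Lemma~\ref{lem:LSI}, \eqref{eq:GNZ}, \eqref{eq:variational} and
Lemma~\ref{lem:regular},
\[
 H\le t^2\,\bE_q|X|\le t^2(H+5A^2v).
\]
Thus $H\le7A^2vt^2$. If $\varphi(t)=\log\bE_{\mu_\delta}e^{tF}$, then
$(\varphi/t)'=H/t^2$, so that
$\varphi(t)\le t\,\bE_{\mu_\delta}F+7A^2vt^2$. The same holds for $-F$.
Now \eqref{eq:variational} for $\pm\sqrt\eta\,F$ gives
\eqref{eq:lipschitz}.

For $p=(p_1,\dots,p_k)$, let $F_p$ be the indicator of the event that the
density of $Q$ restricted to $\bigcup_iB(p_i,r)$ exceeds that of
$\mu_\delta$. Then $F=v^{1-k}\int F_p\,dp$ satisfies $|D_xF|\le kV(r)$,
and \eqref{eq:TV} follows from \eqref{eq:lipschitz}.
\end{proof}

\subsection{Truncation of the range}

Put $c_R(x,X)=c(x,X\cap B(x,R))$. We compare $c_R$ with $c$ using only
the decay of $K$ in mean square. Note that $K^{(m)}(0,\cdot)$ is not
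integrable.

\begin{lem}\label{lem:range}
Given $\delta,\eta>0$, there is $\tau>0$, and for each $r>0$ there is
$R$, with the following property. Suppose that
\begin{equation}\label{eq:tail}
 \iint_{d(x,y)\ge r}|K(x,y)|^2dx\,dy\le\tau v ,
\end{equation}
and let $X$ be a point process whose first two correlation functions are
bounded by $\cmax$ and $\cmax^{\,2}$. Then
\[
 \bE\int\ent\bigl(c_R(x,X)\,|\,c(x,X)\bigr)\,dx\le\eta v .
\]
The numbers $\tau$ and $R$ depend on $(M,K)$ only through $A$ and $V$.
\end{lem}

\begin{proof}
Completing the square gives
\begin{equation}\label{eq:ridge}
 C_X(x,x)=\min_{a\in\C^X}\Bigl\{\Bigl\|k_x-\sum_{y\in X}a_yk_y\Bigr\|^2
 +\delta|a|^2\Bigr\}.
\end{equation}
In particular $C_{X\cap B(x,R)}(x,x)\ge C_X(x,x)$. By \eqref{eq:rate},
$\ent(c_R|c)$ is at most a constant, depending on $\alpha,\delta,A$,
times their difference. It suffices to show that the expectation of
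\[
 U=\int\bigl(C_{X\cap B(x,R)}(x,x)-C_X(x,x)\bigr)dx
\]
can be made an arbitrarily small multiple of $v$.

For operators $S,a:L^2(M)\to\C^X$ put
\[
 \Phi_S(a)=N-2\operatorname{Re}\tr(S^*a)+\|S^*a\|_2^2+\delta\|a\|_2^2 ,
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The minimizer is
$a_S=(SS^*+\delta)^{-1}S$. In operator norm,
$\|a_S\|\le\delta^{-1/2}$ and $\|S^*a_S\|\le1$. From now on let $S$ have
the kernel $K(y,x)$, $y\in X$, $x\in M$. Since $K$ is a projection,
$\Phi_S(a)$ is the integral over $x$ of the expression in
\eqref{eq:ridge} with $a_y=a(y,x)$. Therefore
\begin{equation}\label{eq:competitor}
 U\le\Phi_S(a)-\Phi_S(a_S)
 \quad\text{if $a(y,x)=0$ whenever $d(x,y)\ge R$.}
\end{equation}

Fix an integer $L$. Let $S_0$ have the kernel $K(y,x)$ when $d(x,y)<r$
and $|X\cap B(x,r)|\le L$, and zero otherwise. The Schur test gives
$S_0S_0^*+\delta\le b$, where $b=A^2LV(r)+\delta$. Put
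$\varepsilon=\delta^{-1/2}\|S-S_0\|_2$. If $|X\cap B(x,r)|>L$, each point
of $X$ in this ball is accompanied by at least $L$ others. The bounds on
the correlation functions thus give
\begin{equation}\label{eq:HS}
 \bE|X|\le\cmax v,\qquad
 \bE\varepsilon^2\le\delta^{-1}\bigl(\cmax\tau+A\cmax^{\,2}V(r)/L\bigr)v .
\end{equation}
Suppose that $\|a\|\le\delta^{-1/2}$ and that one of $\|S^*a\|$,
$\|S_0^*a\|$ is at most $1$. Then $\|(S-S_0)^*a\|_2\le\varepsilon$, and
all these operators have rank at most $|X|$. Hence
\begin{equation}\label{eq:perturb}
 |\Phi_S(a)-\Phi_{S_0}(a)|\le4|X|^{1/2}\varepsilon+\varepsilon^2 .
\end{equation}

Let $W=1-(S_0S_0^*+\delta)/b$, so that $0\le W\le1-\delta/b$, and take
\[
 a=b^{-1}(1+W+\dots+W^{j-1})S_0=(1-W^j)\,a_{S_0}.
\]
The kernel of $a$ vanishes for $d(x,y)\ge R:=2jr$. We have
$\|a\|\le\delta^{-1/2}$, $\|S_0^*a\|\le1$, and
\[
 \Phi_{S_0}(a)-\min\Phi_{S_0}
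 =\|W^j(S_0S_0^*+\delta)^{-1/2}S_0\|_2^2\le|X|\,e^{-2j\delta/b}.
\]
Applying \eqref{eq:perturb} to $a$ and to $a_S$, we obtain from
\eqref{eq:competitor}
\[
 U\le8|X|^{1/2}\varepsilon+2\varepsilon^2+|X|\,e^{-2j\delta/b}.
\]
By \eqref{eq:HS} and the Cauchy--Schwarz inequality, $\bE U/v$ is as
small as we wish if we choose $\tau$ small, then $L$ large, and then $j$
large.
\end{proof}

\subsection{A local dynamics}

Let $X_0$ be a Poisson process of intensity $\cmin$. Take an independent
Poisson process of unit intensity on $M\times(0,T]\times[0,\cmax]$, and
call its points \emph{proposals}. A proposal $(x,t,u)$ creates a point at
$x$ at time $t$ if $u\le c_R(x,X_{t-})$. Every point has an independent
exponential lifetime of mean one. This defines a process
$(X_t)_{t\le T}$. We denote the law of $X_T$ by $Q^\omega$, where
$\omega=(\delta,R,T)$.

Consider chains of $j$ proposals with decreasing times, which start in
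$B(p,r)$ and have steps shorter than $R$. Their expected number is at
most
\begin{equation}\label{eq:chains}
 V(r)V(R)^{j-1}(\cmax T)^j/j! ,
\end{equation}
which tends to zero as $j\to\infty$. If there is no such chain, then
$X_T\cap B(p,r)$ is determined by the initial points, proposals,
lifetimes and kernel in $B(p,r+jR)$. In particular the construction makes
sense on $(\tM,\widetilde K)$, which inherits \eqref{eq:bounds}.

\begin{lem}\label{lem:dynamics}
Let $M$ be closed, let $\tau$ and $R$ be as in Lemma~\ref{lem:range}, and
assume \eqref{eq:tail}. Then
$H(Q^\omega|\mu_\delta)\le(\cmax e^{-T}+\eta)v$.
\end{lem}

\begin{proof}
Accepting all proposals gives at each time a Poisson process of intensity
at most $\cmax$, which contains $X_t$. So the $j$-point function of $X_t$
is at most $\cmax^{\,j}$, and Lemma~\ref{lem:range} applies to $X_t$. The
density $q_t$ of $X_t$ with respect to $\Lambda$ satisfies
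\[
 q_0(X)e^{-t(|X|+\cmax v)}\le q_t(X)\le\cmax^{\,|X|},
\]
where the lower bound comes from paths with no jump. Thus $q_t$ is a
weight, uniformly for $t\le T$.

Put $H_t=H(P_{q_t}|\mu_\delta)$. The forward equation and \eqref{eq:GNZ}
give
\[
 \frac{dH_t}{dt}=\bE_{q_t}\int(c_R-c_{q_t})\log\frac{c_{q_t}}c\,dx .
\]
The integrand equals $\ent(c_R|c)-\ent(c_{q_t}|c)-\ent(c_R|c_{q_t})$. By
Lemmas~\ref{lem:LSI} and~\ref{lem:range}, $dH_t/dt\le\eta v-H_t$. Finally
$H_0\le\cmax v$ by Lemma~\ref{lem:LSI}, since $\ent(\cmin|c)\le\cmax$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $p_n=\psi_n(o)$ and $v_n=\vol M_n$. Convergence of the metrics
implies that distances and volume densities converge locally uniformly.
It also implies that, for each $r$ and all large $n$,
\[
 \psi_n(B(o,r))\subset B(p_n,r+1)\subset\psi_n(B(o,r+2)).
\]

We first check \eqref{eq:tail}. By \eqref{eq:minors} for one and two
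points, and bounded convergence,
\begin{align*}
 \frac1{v_n}\iint_{d(x,y)\ge r}|K_n|^2
 &=\bE\Bigl[K_n(p_n,p_n)-\int_{B(p_n,r)}|K_n(p_n,y)|^2dy\Bigr]\\
 &\longrightarrow\bE\int_{d(o,y)\ge r}|\widetilde K(o,y)|^2dy .
\end{align*}
The limit tends to zero as $r\to\infty$. So for each $\tau>0$ there is
$r$ such that \eqref{eq:tail} holds for all large $n$.

Let $\xi_n^\omega$ be the pull-back by $\psi_n$ of $Q^\omega$ on $M_n$.
Choose $\delta$ by Lemma~\ref{lem:regular}, and then $R$ and $T$ by
Lemma~\ref{lem:dynamics}. In this way both $H(\mu|\mu_\delta)/v_n$ and
$H(Q^\omega|\mu_\delta)/v_n$ can be made arbitrarily small for all large
$n$. By \eqref{eq:TV}, there is a sequence $\omega_j$ such that
\begin{equation}\label{eq:approx}
 \limsup_{n\to\infty}\bE\,\|\xi_n-\xi_n^{\omega_j}\|_{B(o,r)}
 \le2^{-j}V(r+1)\quad\text{for all $j$ and $r$.}
\end{equation}

Let $\xi^\omega$ be the law $Q^\omega$ on $(\tM,\widetilde K)$. We claim
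that for fixed $\omega$ and $r$, almost surely,
\begin{equation}\label{eq:localconv}
 \|\xi_n^\omega-\xi^\omega\|_{B(o,r)}\longrightarrow0 .
\end{equation}
By \eqref{eq:chains} it is enough to prove this for the dynamics confined
to a fixed large ball of $\tM$ and to its image. There the initial
points, proposals and lifetimes can be coupled so that they correspond
under $\psi_n$ with probability tending to one. Only finitely many
acceptance decisions are made. Almost surely no two points are at
distance exactly $R$, and no mark $u$ equals the rate with which it is
compared. The rates converge by \eqref{eq:minors} and
\eqref{eq:expansion}. Hence all decisions agree with probability tending
to one, which proves \eqref{eq:localconv}.

From \eqref{eq:approx} and \eqref{eq:localconv} we get
$\bE\|\xi^{\omega_j}-\xi^{\omega_{j+1}}\|_{B(o,r)}\le2^{1-j}V(r+1)$.
Almost surely, therefore, $\xi^{\omega_j}$ converges in total variation
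on every ball. The limits are consistent and define a law $\Xi_\beta$.
The same two estimates give $\bE\|\xi_n-\Xi_\beta\|_{B(o,r)}\to0$.

The law $\xi^\omega$ is built from the metric and the determinants
$\det\widetilde K[X]$ alone, which proves the invariance. For two
sequences with the same limit we may take common $A$, $V$ and $\omega_j$,
so they give the same $\Xi_\beta$.

Finally, consider $k$ independent base points. The analogue of
\eqref{eq:approx}, with an extra factor $k$, follows from \eqref{eq:TV}.
If $v_n\to\infty$, the distances between the base points tend to infinity
in probability, by \eqref{eq:bounds}. By \eqref{eq:chains}, the
restrictions of $X_T$ to the $k$ balls are then asymptotically
independent. This gives the last assertion.
\end{proof}

\subsection{Spectral projections}

For large-volume limits we need the following standard fact
(cf.\ \cite{ABB17}).

\begin{lem}\label{lem:covers}
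Let $\tM$ be a complete connected manifold with cocompact isometry group,
and suppose that $\la^2$ is not an $L^2$-eigenvalue of $-\Delta$ on
$\tM$. Let $\pi_n:\tM\to M_n$ be normal Riemannian coverings of closed
manifolds. Assume that $\pi_n$ is injective on all balls of a fixed
radius $r_0$, and on $B(o,R_n)$ with $R_n\to\infty$. Then the spectral
kernels $E^n_\la$ of $M_n$ satisfy \eqref{eq:bounds}, and
$E^n_\la(\pi_nx,\pi_ny)$ converges locally uniformly to the spectral
kernel $\tE_\la(x,y)$ of $\tM$.
\end{lem}

\begin{proof}
The volume bound is clear. Let $f$ be an even Schwartz function with
Fourier transform supported in $(-s,s)$. By finite propagation speed
\cite{CGT82}, the kernel of $f(\sqrt{-\Delta})$ on $\tM$ vanishes at
distances at least $s$, and its sum over the deck group is the kernel on
$M_n$. Take such an $f$ with $s=r_0$ and $f\ge\mathbf 1_{[-1,1]}$, and
use $f(\cdot/t)$. Since $\tM$ has bounded geometry, we get
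$E^n_t(x,x)\le Ct^m$ for $t\ge1$, uniformly in $n$ and $x$.

For any $s$ and fixed $x,y$, the two kernels of $f(\sqrt{-\Delta})$ agree
when $n$ is large. Such $f$ are dense among even Schwartz functions, so
the measures $dE^n_t(\pi_nx,\pi_ny)$ converge vaguely to $d\tE_t(x,y)$.
By polarization they are combinations of positive spectral measures,
whose limits have no atom at $\la$. This gives pointwise convergence.
Elliptic estimates and the bound
$\|\Delta^jE^n_\la(\cdot,y)\|\le\la^{2j}\sqrt A$ give equicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cases}]
(i) On $(M,\la^2g)$ the projection has the kernel $\la^{-m}E_\la$. Take
$p$ uniform and $\psi_\la(u)=\exp_p(u/\la)$. By H\"ormander's pointwise
Weyl law \cite{H68}, $\la^{-m}E_\la(x,x)$ is uniformly bounded and
\[
 \la^{-m}E_\la(\psi_\la u,\psi_\la u')\longrightarrow K^{(m)}(u,u');
\]
see \cite[Section~3]{KS22}. Also $V(r)=Cr^m$ is admissible. So
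Theorem~\ref{thm:main} applies along every sequence $\la\to\infty$, with
limit $(\R^m,0,K^{(m)})$. On a homogeneous manifold, the distance to the
limit for $k=1$ does not depend on $p$.

It remains to find the intensity. The mean number of points in $B(p,1)$,
averaged over $p$, tends to $K^{(m)}(0,0)\vol B(0,1)$ by Weyl's law. We
show that no mass is lost. Apply \eqref{eq:lipschitz} to
$F_L(X)=\int(|X\cap B(p,1)|-L)_+\,dp$, for which $|D_xF_L|\le V(1)$. The
two-point function of $\mu_\delta$ is at most $\cmax^{\,2}$, so for small
$\delta$
\[
 v^{-1}\bE_\mu F_L\le\cmax^{\,2}V(1)^2/L
 +8A^2V(1)(2A^2\delta^{\alpha/2})^{1/2}.
\]
Letting $L\to\infty$ and then $\delta\to0$ gives the required uniform
integrability.

(ii) Let $\psi_n$ be the restriction of a covering map $\HH^m\to M_n$
which sends $o$ to a uniform point. We can couple these points so that
the injectivity radii at them tend to infinity almost surely. The
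Laplacian of $\HH^m$ has no $L^2$-eigenvalues, so Lemma~\ref{lem:covers}
and Theorem~\ref{thm:main} apply.
\end{proof}

\section{Failure of universality for large $\beta$}

We use surfaces whose low spectrum imitates that of a graph, a device
which goes back to \cite{CdV86}.

Fix an oriented pair of pants of area one, which is a flat cylinder near
each of its three boundary circles. Let these circles have length one.
Assume that a rotation of order three permutes them and respects their
parametrizations. We call this surface a \emph{block}. For large $\ell$,
a \emph{neck} is the cylinder $[0,\ell]\times\R/\Z$ with a metric
$h(t)^2(dt^2+d\theta^2)$. Here $h$ is smooth, equals $1$ near the ends,
and satisfies
\[
 0<h\le1,\qquad h(t)=h(\ell-t),\qquad \int_0^\ell h^2dt\le1/\ell .
\]
Let $\cG$ be a cubic graph with a cyclic order of the edges at each
vertex. Take a block $P_u$ for each vertex $u$ and a neck for each edge.
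Attach the two ends of each neck by $\theta$ and $-\theta$, following the
cyclic orders. This gives a smooth surface $M(\cG)$. The \emph{cell} of
$u$ is $P_u$ together with the three adjacent half-necks.

Let $\tM$ be the surface obtained from the cubic tree. Its isometry group
is transitive on cells, and it is a normal cover of every connected
$M(\cG)$. Let $\chi_u$ be $1$ on $P_u$, zero on the other blocks, and
affine in $t$ on each neck. Let $\mathsf A$ be the adjacency operator of
the tree. It has no eigenvalues, so $\kappa=(1+\sgn\mathsf A)/2$ is a
projection.

\begin{lem}\label{lem:necks}
If $\ell\to\infty$ and $\ell\la^2\to3$, then, uniformly on
$\tM\times\tM$,
\[
 \tE_\la(x,y)-\sum_{u,u'}\chi_u(x)\,\kappa(u,u')\,\chi_{u'}(y)
 \longrightarrow0 .
\]
\end{lem}

\begin{proof}
Put $Ja=\sum_ua_u\chi_u$ for square-summable $a$. The necks have small
area, so $\|J^*J-1\|\to0$. Let $\cE$ be the Dirichlet form of $\tM$,
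which does not depend on $h$. Put $\mathsf H=-\ell\Delta$ and
$\mathsf L=3-\mathsf A$.

Suppose that $\ell\,\cE(f,f)+\|f\|^2\le1$, and put $f_u=\int_{P_u}f$. Let
$f_{u,e}$ be the mean of $f$ over the circle where the neck $e$ meets
$P_u$. The trace and Poincar\'e inequalities on a block give
$\sum_{u,e}|f_{u,e}-f_u|^2=O(1/\ell)$. Hence
\begin{align*}
 \ell\,\cE(Ja,f)&=\sum_{e=uu'}(a_u-a_{u'})(f_{u,e}-f_{u',e})
 =\sum_u(\mathsf La)_uf_u+O(\ell^{-1/2}|a|),\\
 \bra Ja,f\ket&=\sum_ua_uf_u+O(\ell^{-1/2}|a|).
\end{align*}
Test $J(\mathsf L+1)^{-1}a-(\mathsf H+1)^{-1}Ja$ against such $f$ in the
form of $\mathsf H+1$. The two formulas show that its norm is
$O(\ell^{-1/2}|a|)$. By the Stone--Weierstrass theorem,
$\|\varphi(\mathsf H)J-J\varphi(\mathsf L)\|\to0$ for every continuous
$\varphi$ on $[0,\infty)$ vanishing at infinity. The spectral measures of
$\mathsf L$ have no atom at $3$. Approximating the indicator of
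$[0,\ell\la^2]$ by continuous functions, we therefore get
\begin{equation}\label{eq:hat}
 \|\tE_\la\chi_u-J\kappa(\cdot,u)\|\longrightarrow0 .
\end{equation}
By symmetry this norm does not depend on $u$.

Now let $f$ be a unit vector in the range of $\tE_\la$. Then $\cE(f,f)$
and $\|\Delta f\|$ are $O(1/\ell)$. The metric $g_0$ obtained by
replacing $h$ by $1$ has bounded geometry uniformly in $\ell$, and
$\|\Delta_{g_0}f\|_{L^2(g_0)}\le\|\Delta f\|$. The Poincar\'e inequality,
the interior $H^2$ estimate and the Sobolev embedding show that $f$
oscillates by $O(\ell^{-1/2})$ on each block and on each circle of a
neck. On a neck, the circle mean $F(t)$ of $f$ satisfies
\[
 \int_0^\ell|F''|\,dt\le\ell^{-1/2}\|\Delta f\|=O(\ell^{-3/2}).
\]
So $F$ is within $O(\ell^{-1/2})$ of the affine function with the same
end values. Altogether,
$f(x)=\sum_u\chi_u(x)\bra f,\chi_u\ket+O(\ell^{-1/2})$, uniformly in $x$
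and $f$. This means that
\[
 \Bigl\|\tE_\la(\cdot,x)-\sum_u\chi_u(x)\tE_\la\chi_u\Bigr\|
 =O(\ell^{-1/2}).
\]
Taking inner products and using \eqref{eq:hat} proves the lemma.
\end{proof}

The entry $\kappa(u,u')$ depends only on the distance $j$ between $u$ and
$u'$; call it $\kappa_j$. Since the tree is bipartite, $\kappa_0=1/2$ and
$\kappa_j=0$ for even $j>0$. From $|\mathsf A|\ge\mathsf A^2/3$ we get
$3\kappa_1=\frac12|\mathsf A|(u,u)\ge\frac12$. From $\kappa^2=\kappa$ we
get $\frac14+3\kappa_1^2+12\kappa_3^2\le\frac12$. Thus $\kappa_1\ge1/6$
and $|\kappa_3|\le1/8$.

Call two points \emph{close} if they lie in the same cell or in adjacent
cells. The sum in Lemma~\ref{lem:necks} is at most $1/2$ on the diagonal.
Since $\chi_u\ge1/2$ on the cell of $u$, it is at least
$(\kappa_1-|\kappa_3|)/4\ge1/96$ at any pair of close points.

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
By \cite{Mo94}, there are connected cubic graphs $\cG_n$ whose girth
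tends to infinity and whose least adjacency eigenvalue is at least
$-2\sqrt2$. Let $\cG_n'$ be the bipartite double cover of $\cG_n$, with
the lifted cyclic orders. Put $M_n=M(\cG_n)$ and $M_n'=M(\cG_n')$. For
each $\ell$ choose $\la$ so that $|\ell\la^2-3|<1/\ell$ and $\la^2$ is
not one of the countably many eigenvalues of $\tM$.

Fix a cell of $\tM$ and let $o$ be uniform in it. Let $\psi_n$ be the
restriction of a covering map which sends this cell to a uniformly chosen
cell. By Lemma~\ref{lem:covers}, both sequences satisfy \eqref{eq:bounds}
and converge locally to $(\tM,o,\tE_\la)$. That lemma applies to every
sequence of chosen cells, so the kernels converge uniformly in this
choice.

Call a point of a configuration \emph{isolated} if no other point is
close to it. Our event is that the fixed cell contains an isolated point.
Its averaged probability is the expected number of isolated points
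divided by the number of cells. The cells of the isolated points form an
independent set of the graph. For $M_n$, Hoffman's eigenvalue bound shows
that their proportion is at most
\[
 \frac{2\sqrt2}{3+2\sqrt2}<0.486 .
\]

We turn to $M_n'$. Let $\nu$ be its number of cells and $v$ its area. Put
$G=2E_\la$ and $\alpha=\beta/2\ge1$. Below, $o(1)$ denotes quantities
which are independent of $\alpha$ and tend to zero when first
$n\to\infty$ and then $\ell\to\infty$. By Lemmas~\ref{lem:covers}
and~\ref{lem:necks},
\[
 v=(1+o(1))\nu,\qquad N=(\tfrac12+o(1))\nu,\qquad G(x,x)\le1+o(1),
\]
and $G(x,y)\ge1/50$ for close $x,y$.

\emph{Upper bound for the determinant.} Suppose that $|X|=N$ and that $b$
points of $X$ are not isolated. Using a spanning tree in each cluster of
close points, order $X$ so that at least $b/2$ points are close to an
earlier one. The Gram determinant is the product of the squared distances
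from each vector to the span of the earlier ones. If $x$ is close to an
earlier point $y$, its factor is at most $G(x,x)-G(x,y)^2/G(y,y)$. Hence
\begin{equation}\label{eq:upper}
 \det G[X]\le\exp\bigl(o(1)\nu-10^{-4}b\bigr).
\end{equation}

\emph{Lower bound for the partition function.} Put
$I_j=\int_{|X|=j}(\det G[X])^\alpha d\Lambda$. Let $X$ consist of
independent uniform points, one in each block on one side of $\cG_n'$.
For $x\in P_u$ we have
\[
 \int E_\la(x,y)^2dy=E_\la(x,x)=\tfrac12+o(1).
\]
On the tree, $\sum_{u'}\kappa(u,u')^2=1/2$, and only $u$ and the vertices
at odd distance from it contribute. Apply Lemma~\ref{lem:necks} to the
blocks within a fixed large graph distance of $u$. It follows that $P_u$
and the blocks on the opposite side carry all but $o(1)$ of the integral.
Therefore $\bE\|G[X]-1\|_2^2=o(1)\nu$.

Consequently there is a positive $s=o(1)$ such that, with probability at
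least $1/2$, the trace norm of $G[X]-1$ is at most $s^4\nu$. In that case
$\det(G[X]+s^2)\ge e^{-s^2\nu}$. Use \eqref{eq:expansion} with
$\delta=s^2$, and note that $\sum_{Y\subset X}s^{|X|-|Y|}\le e^{s\nu}$.
We find $Y\subset X$ with
\[
 s^{|X|-|Y|}\det G[Y]\ge e^{-2s\nu}.
\]
Since $\det G[Y]\le e^{o(1)\nu}$ by Hadamard's inequality, this forces
$|Y|=(\frac12-o(1))\nu$. It also gives $\det G[Y]\ge e^{-2s\nu}$, and in
particular $|Y|\le N$. There are at most $2^{\nu/2}$ choices for the
blocks occupied by $Y$. So for some $j\le N$ with $N-j=o(1)\nu$,
\[
 I_j\ge2^{-\nu}e^{-2\alpha s\nu}.
\]
By \eqref{eq:complete}, Jensen's inequality and $v\ge N$, we have
$I_{i+1}\ge((N-i)/v)^\alpha I_i$ for $i<N$. It follows that
\begin{equation}\label{eq:lower}
 I_N\ge\Bigl(\frac{(N-j)!}{v^{N-j}}\Bigr)^{\alpha}I_j
 \ge2^{-\nu}e^{-o(1)\alpha\nu}.
\end{equation}

\emph{Conclusion.} The total mass of $\Lambda$ is $e^v$. By
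\eqref{eq:upper} and \eqref{eq:lower}, the probability that
$\cX_{\la,\beta}$ has at least $\nu/200$ points which are not isolated is
at most
\[
 \exp\Bigl(2\nu-\alpha\nu\bigl(5\cdot10^{-7}-o(1)\bigr)\Bigr).
\]
Fix $\ell$ so large that, for all large $n$, this $o(1)$ is less than
$10^{-7}$ and $N\ge0.499\nu$. Then the probability tends to zero for
every $\alpha\ge10^7$. Outside this event there are at least $0.494\nu$
isolated points, which proves the theorem.
\end{proof}

\section{Concluding remarks}

Under \eqref{eq:bounds}, the limiting kernel determines the typical local
statistics for $\beta\le2$, and it need not do so for large $\beta$. We
leave the following questions open.

\begin{enumerate}
\item Does Theorem~\ref{thm:cases}\,(i) hold at every point of a
 non-homogeneous manifold? It does for $\beta=2$ by \cite{KS22}. Our
 estimates are per unit volume and do not exclude a small exceptional
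 set.

\item What is the largest range of $\beta$ in which
 Theorem~\ref{thm:main} holds? The limit surface in
 Theorem~\ref{thm:failure} is not amenable, and we do not know whether
 universality can fail in the high-energy limit.

\item For $m\ge2$ and $\beta<2$, is $\Xi^{(m)}_\beta$ hyperuniform, and
 is it number rigid?
\end{enumerate}

\end{document}
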